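\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Global Convergence of Stable ALS with Residual Enrichment\\ for Rank-Adaptive Completion of Incoherent Tensor Trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-adaptive alternating least squares (ALS) often completes tensors in the tensor train (TT) format from very few entries. The general guarantees for efficient methods, in contrast, ask for about $n^{d/2}$ entries, where $d$ is the order and $n$ the mode size.
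We prove a recovery theorem for the stable microsteps (SALSA) of Grasedyck and Kr\"amer, with new singular vectors taken from the residual.
The sample size is governed by the \textit{look-ahead} $k$, the number of indices that must be kept behind each bond for the right singular functions to remain quantitatively independent.
For fixed order, rank, incoherence and independence constant, one uniform sample of $n^{(k+1)/2+o(1)}$ entries, reused in all steps, suffices with high probability.
The iteration starts from zero, converges linearly and finds all TT-ranks, and the sample size does not depend on the condition number.
The choice $k=d-1$ is valid for every tensor. Random cores with bounded i.i.d.\ entries of nonzero mean admit $k=1$, hence a nearly linear sample size.
If the initial threshold is chosen suitably small, then for fixed $k$ the sample size is polynomial in the order, at the price of a polynomial dependence on condition number and spikiness.
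Bounded perturbations of the data are allowed.

\smallskip
\noindent\textbf{Keywords.} tensor completion, tensor train, MPS, ALS, SALSA, rank adaption, global convergence, sample complexity

\smallskip
\noindent\textbf{AMS subject classifications.} 15A69, 15A83, 65F55, 90C26
\end{abstract}

\section{Introduction}
In tensor completion, a tensor $M\in\R^{n\times\cdots\times n}$ of order $d$ is to be recovered from its values on a sampling set $P$ that cannot be enlarged. Its ranks are usually unknown.
Grasedyck and Kr\"amer \cite{GK} proposed the method SALSA for this task. It combines regularized ALS microsteps in the TT-format with a decreasing parameter $\omega$, which separates the singular values that are trusted from the \textit{minor} ones.

Their article leaves two questions open. The first is whether such an iteration, which moves between ranks and changes its objective in every step, converges to $M$ \cite[Sect.~3.2]{GK}. The second is how many samples it needs. Their experiments succeed for a smooth tensor of order $15$ with small sampling factors, whereas they regard tensors with centered random cores as hard, and as far harder than those with positive cores \cite[Sects.~9.5, 9.7]{GK}.
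We prove convergence, together with a bound on the sample size, for one specific rule that supplies the minor singular vectors.

\subsection{Introduction to Look-Ahead through the Example of a Staircase}
Let $n,d\ge2$ and $[n]:=\{1,\dots,n\}$. We view tensors as functions of a uniformly distributed index $i\in[n]^d$ and set $\|A\|^2:=\E A(i)^2$. Functions of fewer indices are normalized in the same way, and orthonormality and singular values refer to these norms. The $\mu$-th unfolding separates $(i_1,\dots,i_\mu)$ from $(i_{\mu+1},\dots,i_d)$. Throughout, $M\ne0$ has TT-ranks $r_\mu\le r$.

\begin{definition}[Incoherence]
Let $\U_\mu\subset\R^n$ be the span of the mode-$\mu$ fibers of $M$. We call $M$ $\beta$-incoherent if $\|u\|_\infty\le\beta\|u\|$ for all $\mu$ and all $u\in\U_\mu$.
\end{definition}

\begin{definition}[Visibility]\label{def:vis}
The window behind bond $\mu$ is $w_\mu:=(i_{\mu+1},\dots,i_{\min(\mu+k,d)})$, where $k\ge1$ is the look-ahead. For $0<\alpha\le1$, we call $M$ $(k,\alpha)$-visible if
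\[ \|\E[g\mid w_\mu]\|\ge\alpha\|g\| \]
for all $\mu<d$ and all $g$ in the row space of the $\mu$-th unfolding of $M$.
\end{definition}

Both notions involve only subspaces, and not the singular values. Every tensor is $(d-1,1)$-visible.

\begin{example}[Staircase]\label{ex:stair}
Let $d\ge3$, let $x_\mu=x_\mu(i_\mu)\in\{\pm1\}$ be unknown functions of mean zero, and
\[ M=x_1+x_1x_2+\dots+x_1x_2\cdots x_d . \]
The row space at bond $\mu$ lies in the span of $1$ and $x_{\mu+1}+x_{\mu+1}x_{\mu+2}+\cdots$. Conditioning on $i_{\mu+1}$ turns these two functions into $1$ and $x_{\mu+1}$. Hence $M$ is $(1,d^{-1/2})$-visible, with $r=2$ and $\beta=\sqrt2$. The last summand alone has rank one, but requires $k=d-1$.
\end{example}

No proper marginal of this tensor contains any information on $x_d$. A rank-adaptive sweep can nevertheless find $x_d$, because each interface that it has learned makes the next factor visible.

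Our main result, Theorem \ref{thm:main}, turns this observation into a guarantee for all $\beta$-incoherent, $(k,\alpha)$-visible tensors. For any $\eta\in(0,1]$, Algorithm \ref{alg} converges linearly and identifies the ranks, with high probability, from a single uniform sample of expected size
\begin{equation}\label{eq:size}
 q^{O(1/\eta)}\;n^{(k+1)/2+\eta}.
\end{equation}
If the threshold $\omega$ starts above $\|M\|$, then $q=r(2\beta)^d/\alpha$, whatever the singular values of $M$ are. If it starts at a suitable small value, then $q$ is polynomial in $d,r,\beta,1/\alpha$ and $\|M\|_\infty/\sigma_*$, where $\sigma_*$ is the smallest nonzero TT-singular value of $M$. The staircase is thus completed from $d^{O(1/\eta)}n^{1+\eta}$ entries.

\subsection{Relation to Earlier Matrix and Tensor Results}
Local convergence of ALS in the TT-format is studied in \cite{RU}. Kr\"amer \cite{Kr} relates SALSA for matrices to reweighted least squares for the log-det function, and proves stationarity results for the latter. A related method for matrix completion converges locally at a quadratic rate \cite{KV}. Classical global results for alternating minimization use fresh samples in each step \cite{JNS}. Treating the singular values of a matrix scale by scale is known to reduce or remove the dependence on the condition number \cite{JN,CLY}. For $d=2$, these works give better sample sizes than ours.

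The closest result for tensor trains is that of Cai, Li and Xia \cite{CLX}. For known ranks and condition number $\kappa_0$, they prove exact recovery by Riemannian gradient descent from a sample size with leading term $\kappa_0^{4d-4}r^{(5d-9)/2}n^{d/2}\operatorname{polylog}(n)$. Our rule for new singular vectors is modeled on their sequential second moment initialization and on the pair statistics of \cite{XY,MS}. We apply it to the residual and to a window. For $k=d-1$ we obtain the same exponent without $\kappa_0$ and without knowledge of the ranks, though with a factor $n^{o(1)}$ and a different notion of incoherence. For $k<d-1$ the exponent is smaller. Barak and Moitra \cite{BM} give evidence, for $d=3$ and noisy data, that efficient methods cannot improve on $d/2$ in general.

Enrichment of ALS by the residual is the idea behind AMEn \cite{DS}. Rank conditions on windows as in Definition \ref{def:vis} occur in quantum state tomography \cite{BGCP} and in TT density estimation \cite{HHLSK}. Yu and Xi \cite{YX} use weighted averages over modes to estimate tensors of low orthogonal CP-rank from nearly linearly many samples. Staircase functions and their leaps are familiar from the theory of neural networks \cite{ABM}, and random walks on the sampling graph appear in the analysis of rank one ALS in \cite{GM}.

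The main difficulty here is that every iterate depends on the sample on which the next step is computed. We have to show that the iterates remain pointwise controlled for an unlimited number of sweeps and across changes of rank, although they are never trimmed.

\medskip\noindent\textbf{Outline.}
Section \ref{sec:alg} defines the algorithm. Section \ref{sec:acc} analyzes it under the assumption that sampling errors are small. Sections \ref{sec:samp} and \ref{sec:point} provide the tools to verify this assumption, and Section \ref{sec:main} contains the main theorem and its consequences.

\section{Stable ALS with Residual Enrichment}\label{sec:alg}
\subsection{Notation}
For a matrix, $|X|$ is the spectral norm. For a matrix valued function, $\|X\|^2:=\E\|X\|_F^2$. The interfaces
\[ L_\mu=G_1(i_1)\cdots G_\mu(i_\mu),\qquad R_\mu=H_{\mu+1}(i_{\mu+1})\cdots H_d(i_d),\qquad L_0=R_d=1, \]
are a row and a column vector of orthonormal functions. They may be empty. Let $\Pi^L_\mu$ be the orthogonal projection onto the tensors whose $\mu$-th unfolding has its columns in $\operatorname{span}L_\mu$. Define $\Pi^R_\mu$ likewise with rows and $R_\mu$. The first family of projections decreases with $\mu$, the second increases.

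Minimal orthonormal interfaces of $M$ and their cores are denoted by $L^*_\mu,R^*_\mu,G^*_\mu,H^*_\mu$, where $L^*_d=R^*_0=M/\|M\|$. When $\mu$ is fixed, we write $L=L_{\mu-1}$, $R=R_\mu$ and $\E_j=\E[\,\cdot\mid i_\mu=j]$.

The sample $P$ consists of a Poisson number, with mean $m$, of independent uniform indices. For each of them we observe a value $Y(i)$ with $|Y(i)-M(i)|\le\xi$. The errors are otherwise arbitrary and may depend on $P$.

\subsection{The Stable Microstep}
Let $A=L\,N(i_\mu)\,R$. Let $\Gamma$ and $\Theta$ be the matrices $(\E NN^T)^{1/2}$ and $(\E N^TN)^{1/2}$ with all eigenvalues below $\omega$ raised to $\omega$, and put
\[ a:=\tfrac{\mu-1}{d}\,\omega^2\Gamma^{-2},\qquad b:=\tfrac{d-\mu}{d}\,\omega^2\Theta^{-2}. \]
The microstep replaces $N$ by the solution $N^+$ (of least norm) of
\begin{equation}\label{eq:micro}
 \sum_{i\in P,\ i_\mu=j}(L^TL+a)\,N^+(j)\,(RR^T+b)=\sum_{i\in P,\ i_\mu=j}Y\,L^TR^T,\qquad j\in[n].
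\end{equation}
In our normalization, these are the normal equations of SALSA \cite[Sects.~5.2, 7]{GK} with lower limit $\sigma_{\min}=\omega$.

\subsection{Choice of the Minor Singular Vectors}
For each $\mu<d$ we form a set of pairs once, before the iteration starts. Let $k_\mu=\min(k,d-\mu)$ and $h=\lceil m/n^{k_\mu}\rceil$. Give each sample an independent uniform label in $[h]$, and group the samples by label and window. Each group with exactly two members yields a randomly ordered pair $(i,i')$.

Let $P_\mu$ be the collection of these pairs, regarded as points of $[n]^{2d-k_\mu}$. The groups are independent, and each has mean size $\tau=m/(hn^{k_\mu})\le1$. So $P_\mu$ has uniform intensity, and its expected size is
\begin{equation}\label{eq:pairs}
 m_\mu=m\tau e^{-\tau}/2\ \ge\ \min(m,m^2/n^k)/11 .
\end{equation}
For a function $x$ on $[n]$ whose values are column vectors of the same length as $L$, define
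\begin{equation}\label{eq:S}
 (x,\widehat Sx):=\frac1{m_\mu}\sum_{(i,i')\in P_\mu}y_x(i)\,y_x(i'),\qquad y_x(i):=(Y-A)(i)\,L(i)\,x(i_\mu).
\end{equation}
Here $(x,x'):=\E x^Tx'$, and $\widehat S$ is the self-adjoint operator with this quadratic form.

\begin{algorithm}[ht]
\caption{SALSA with Residual Enrichment}\label{alg}
\begin{algorithmic}[1]
\REQUIRE data on $P$, mean size $m$, look-ahead $k$, thresholds with $\frac23\omega_t\le\omega_{t+1}\le\omega_t$
\STATE $A:=0$
\FOR{$t=1,2,\dots$, with $\omega:=\omega_t$,}
\STATE \textit{rounding:} for $\mu=d-1,\dots,1$, remove the singular values $\le\omega$ from the $\mu$-th unfolding of $A$, and let $R_\mu$ be the remaining right singular functions
\FOR{$\mu=1,\dots,d$}
\STATE \textit{microstep:} $A:=L_{\mu-1}N^+R_\mu$ with $N^+$ from \eqref{eq:micro}
\IF{$\mu<d$}
\STATE \textit{truncation:} remove the singular values $\le\omega$ from the $\mu$-th unfolding of $A$, and let $L_{\mu-1}G'$ be the remaining left singular functions
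\STATE \textit{enrichment:} compress $\widehat S$ to the orthogonal complement of the columns of $G'$, and let the columns of $G''$ be its orthonormal eigenvectors with eigenvalues $>\omega^2$
\STATE $G_\mu:=(G'\mid G'')$ and $L_\mu:=L_{\mu-1}G_\mu$
\ENDIF
\ENDFOR
\STATE $A_t:=A$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The enrichment does not change $A$. The new vectors have singular value zero, which the next microstep raises to $\omega$. No rank is supplied to the algorithm. The following constants are used only in the analysis:
\[ \rho:=\sqrt{2r},\qquad\lambda:=d\rho/\alpha,\qquad\Lambda:=\max(16\lambda,\|M\|/\omega_1),\qquad\kappa:=\|M\|_\infty/\sigma_*\ge1. \]

\begin{definition}[Starting regimes]\label{def:reg}
We distinguish two cases, each with its parameter $q$:
\begin{itemize}
\item[(A)] $\omega_1\ge\|M\|$, and $q:=r(2\beta)^d/\alpha$;
\item[(B)] $0<\omega_1\le\sigma_*/(1000\,d\beta\lambda\kappa)$, and $q:=\|M\|_\infty/\omega_1$.
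\end{itemize}
\end{definition}

From now on, $M$ is $\beta$-incoherent and $(k,\alpha)$-visible, and one of these two cases applies.

\section{Behavior of Accurate Sweeps}\label{sec:acc}
With complete and exact data, the microstep would return
\[ \bar N:=\mathcal FN^*,\qquad N^*(j):=\E_j[L^TMR^T],\qquad\mathcal FX:=(I+a)^{-1}X(I+b)^{-1}. \]
Here $LN^*R=\Pi^L_{\mu-1}\Pi^R_\mu M$, and $\mathcal F$ is the filter of \cite{GK}. The counterpart of \eqref{eq:S} is
\[ (x,Sx):=\big\|\E[(M-A)Lx\mid w_\mu]\big\|^2 . \]
Put $g_x:=\E[MLx\mid i_{\mu+1},\dots,i_d]$, which lies in the row space of the $\mu$-th unfolding of $M$. If $x$ is orthogonal to the columns of $G'$, then $A$ does not contribute, and
\begin{equation}\label{eq:Sg}
 (x,Sx)=\|\E[g_x\mid w_\mu]\|^2 .
\end{equation}

\begin{definition}[Accurate steps]
A microstep is accurate if $\|N^+-\bar N\|\le\omega/40$. An enrichment is accurate if $|\widehat S-S|\le\omega^2/40$.
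\end{definition}

\begin{lemma}[Error of accurate sweeps]\label{lem:err}
As long as all steps are accurate, the following holds in sweep $t$.
\begin{itemize}
\item[(i)] $L_\mu$ and $R_\mu$ have at most $2r_\mu$ entries, and $\|M-\Pi^L_\mu M\|\le\lambda\omega$.
\item[(ii)] Every intermediate tensor is within $2\Lambda\omega$ of $M$. So is the tensor $L\bar NR$ of the next microstep.
\item[(iii)] $\|M-A_t\|\le\Lambda\omega_t$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The $\mu$-th unfolding of $L\bar NR$ arises from that of $M$ by multiplication with matrices on both sides. It has rank at most $r_\mu$, so $G'$ has at most $r_\mu$ columns. The form \eqref{eq:Sg} has rank at most $r_\mu$, so the same is true of $G''$. Rounding does not increase ranks.

If $x$ is a unit vector orthogonal to the columns of $G_\mu$, then $(x,\widehat Sx)\le\omega^2$ and hence $(x,Sx)\le2\omega^2$. Visibility gives $\|g_x\|\le\sqrt2\,\omega/\alpha$. On this orthogonal complement, the map $x\mapsto g_x$ has rank at most $r$, and its Hilbert--Schmidt norm is $\|(\Pi^L_{\mu-1}-\Pi^L_\mu)M\|$. This norm is therefore at most $\rho\omega/\alpha$. Summation over the bonds proves (i).

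(ii), (iii) Removing singular values at one bond changes $A$ by at most $\rho\omega$. By the definition of $\Gamma$ and $\Theta$,
\begin{equation}\label{eq:bias}
 \|aN\|\le\rho\omega^2|\Gamma^{-1}|\le\rho\omega,\qquad\|Nb\|\le\rho\omega,\qquad\|N-\mathcal FN\|\le2\rho\omega .
\end{equation}
We write
\[ M-L\bar NR=(M-LN^*R)+L\big[(I-\mathcal F)(N^*-N)\big]R+L\big[(I-\mathcal F)N\big]R . \]
The first two terms are orthogonal and $0\preceq I-\mathcal F\preceq I$. Hence $\|M-L\bar NR\|\le\|M-A\|+2\rho\omega$, and an accurate microstep adds at most $3\rho\omega$ to the error. All increments in one sweep sum to at most $5d\rho\omega\le5\lambda\omega$.

For $\mu=d$ we have $b=0$, so $I-\mathcal F\preceq I/2$, and $LN^*R=\Pi^L_{d-1}M$. With $e_t:=\|M-A_t\|$ and $e_0:=\|M\|$, this gives
\[ e_t\le\lambda\omega_t+\tfrac12\big(e_{t-1}+5(d-1)\rho\omega_t\big)+3\rho\omega_t\le\tfrac12e_{t-1}+4\lambda\omega_t . \]
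By induction $e_{t-1}\le\frac32\Lambda\omega_t$. Both claims follow because $\Lambda\ge16\lambda$.
\end{proof}

\begin{lemma}[Exact ranks]\label{lem:rank}
Let $\lambda'\ge\lambda$ and $\omega\le\sigma_*/(1000\lambda')$. Assume that a sweep starts from $A=0$, or from $A$ with $\|A-cM\|\le3\lambda'\omega$ for some $c\in[\frac12,1]$. As long as all steps are accurate, each $L_\mu$ has exactly $r_\mu$ entries, and the sweep ends with $\|A-c'M\|\le2\lambda'\omega$ for some $c'\in[\frac12,1]$. In the second case, moreover, $c'=1$, $\|M-\Pi^R_\mu M\|\le8\lambda'\omega$, and every $G''$ is empty.
\end{lemma}
\begin{proof}
Let first $A=0$. Then all $G'$ are empty, so $L_\mu$ has at most $r_\mu$ entries. It cannot have fewer, since $\|M-\Pi^L_\mu M\|<\sigma_*$. In the last microstep $a=\frac{d-1}dI$, so $L\bar NR=c'\Pi^L_{d-1}M$ with $c'=d/(2d-1)$.

In the second case, the rounded tensor is within $4\lambda'\omega$ of $cM$. This gives the bound on $M-\Pi^R_\mu M$, and $\|N^*-N/c\|\le8\lambda'\omega$ in the first microstep. By \eqref{eq:bias}, that step has $\|M-L\bar NR\|\le20\lambda'\omega$. All later tensors of the sweep are thus within $25\lambda'\omega\le\sigma_*/2$ of $M$.

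We use induction on $\mu$. For $\mu=1$ we have $a=0$. If $\mu>1$ and $L_{\mu-1}$ has $r_{\mu-1}$ entries, then $|\Gamma^{-1}|\le2/\sigma_*$, and
\[ \|aN^*\|\le\|aN\|+25\lambda'\omega|a|\le2\rho\omega^2/\sigma_*+100\lambda'\omega^3/\sigma_*^2\le\omega/40 . \]
In either event $\|N^+-N^*(I+b)^{-1}\|\le\omega/20$. For $\mu=d$ this gives the final bound with $c'=1$.

For $\mu<d$, the $\mu$-th unfolding of $LN^+R$ has $r_\mu$ singular values of at least $\sigma_*/2$, and all others are at most $\omega/20$. So $G'$ has $r_\mu$ columns, and each unit vector $x$ orthogonal to them satisfies $|\E x^TN^*(I+b)^{-1}|\le\omega/10$. Hence $|\E g_xR^T|=|\E x^TN^*|\le\omega/5$. On the other hand, the distance of $g_x$ from $\operatorname{span}R$ is at most $8\lambda'\omega\|g_x\|/\sigma_*\le\|g_x\|/2$. Therefore $\|g_x\|\le2\omega/5$, and \eqref{eq:Sg} gives $(x,\widehat Sx)<\omega^2$. Thus $G''$ is empty.
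\end{proof}

\section{Sampling Estimates}\label{sec:samp}
Put $Q:=q^4$. In both regimes, $Q\ge2\max(d,r,\beta,\Lambda,K)$, where
\[ K:=(2\beta)^d\ \text{ in regime (A)},\qquad K:=4\kappa^2\ \text{ in regime (B)}. \]
For large absolute constants $C_1\le C_2$, chosen in this order, let
\[ \ell:=\big\lceil\sqrt{\log n/\log Q}\,\big\rceil,\qquad\delta:=Q^{-C_1},\qquad\varepsilon:=Q^{-C_2\ell}. \]
Then $\varepsilon^\ell\le1/n$. We write $x\lesssim y$ if $x\le Q^cy$ for an absolute constant $c$ that does not depend on $C_1,C_2$.

Let $Z$ be one of $P,P_1,\dots,P_{d-1}$, and let $m_Z$ be its expected size. For coordinates $\mu\ne\nu$ of its points, define
\begin{gather*}
 \av g:=\frac1{m_Z}\sum_{z\in Z}g(z),\qquad\av g_j:=\frac n{m_Z}\sum_{z\in Z,\ z_\mu=j}g(z),\\
 \Omega(j,j'):=\frac n{m_Z}\,\#\{z\in Z: z_\mu=j,\ z_\nu=j'\}.
\end{gather*}
Let $J$ be the $n\times n$ matrix with all entries $1/n$.

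Let $\mathcal G$ be the set of pointwise products of five tensors of TT-rank at most $3r$. On pairs, two of the factors are evaluated at $i$ and three at $i'$, or conversely. Let $\mathcal G^\circ\subset\mathcal G$ be the subset in which the entries of every mode-$\mu$ core lie in $\U_\mu+\R1$.
An orthonormal basis $(u_s)$ of $\U_\mu$ satisfies $\sum_su_s(j)^2\le\beta^2$, so $\dim\U_\mu\le\beta^2$. Consequently, $\mathcal G$ is described by at most $nQ^6$ parameters and $\mathcal G^\circ$ by at most $Q^6$. Each value $g(z)$ is a polynomial of degree at most $5d$ in the parameters.

\begin{lemma}[Uniform estimates]\label{lem:samp}
There is an absolute constant $c_0$ with the following property. If $m_Z\ge(Q/\varepsilon)^{c_0}n\log n$, then with probability at least $1-(nQ)^{-11}$, for all coordinates $\mu\ne\nu$:
\begin{itemize}
\item[(a)] $\Omega$ has row and column sums at most $2$, and $|\Omega-J|\le\varepsilon$;
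\item[(b)] $|\av g_j-\E_jg|\le\varepsilon\|g\|_\infty$ for all $j$ and all $g\in\mathcal G^\circ$;
\item[(c)] $|\av{g\,u(z_\mu)v(z_\nu)}-\E\,g\,u(z_\mu)v(z_\nu)|\le\varepsilon\|g\|_\infty\|u\|\|v\|$ for all $g\in\mathcal G$ and $u,v\in\R^n$.
\end{itemize}
\end{lemma}
\begin{proof}
Each $P_\mu$ is a union of independent sets with at most one point, and $P$ is a total variation limit of such unions. It suffices to treat these. Put $\varepsilon_0=\varepsilon^3/400$.

The matrix $\Omega-J$ is a sum of independent centered matrices of norm at most $2n/m_Z$, with variance parameter at most $n/m_Z$. The matrix Bernstein inequality \cite{Tr} bounds the probability of $|\Omega-J|>\varepsilon_0$ by $2n\exp(-\varepsilon_0^2m_Z/(4n))$. We also use that a sum of independent Bernoulli variables with mean at most $m'$ deviates from its mean by more than $\varepsilon_0m'$ with probability at most $2\exp(-\varepsilon_0^2m'/3)$. With $m'=m_Z/n$, this controls the row and column sums and proves (a).

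By Warren's theorem \cite{Wa}, $s$ polynomials of degree at most $D$ in $W$ variables have at most $(O(Ds))^W$ sign patterns. Hence the number of distinct sets $\{z:g(z)>\theta\}$ with $g\in\mathcal G^\circ$ and $\theta\in\R$ is at most $\exp(Q^{O(1)}\log n)$. Apply the scalar bound with $m'=m_Z/n$ to the intersection of each such set with each slice $\{z_\mu=j\}$. Since $g=-1+\int_{-1}^1\mathbf 1_{g>\theta}\,d\theta$ whenever $|g|\le1$, a union bound proves (b).

The functions $guv$ have $2n$ more parameters than $\mathcal G$. The same argument with $m'=m_Z$ bounds their deviations by $3\varepsilon_0\|guv\|_\infty$. Now let $\|g\|_\infty=\|u\|=\|v\|=1$. Split $u=u'+u''$, where $u''$ collects the entries of modulus above $8/\varepsilon$, and split $v$ likewise. Then $\E|u''|\le\varepsilon/8$, and $|\Omega-J|\le\varepsilon_0$ gives $\av{|u''||v|}\le\varepsilon/8+\varepsilon_0$. The same holds for $|u'||v''|$. The deviation in (c) is thus at most $3\varepsilon_0(8/\varepsilon)^2+\varepsilon/2+2\varepsilon_0\le\varepsilon$.
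\end{proof}

Until the proof of Theorem \ref{thm:main}, we assume that (a)--(c) hold for all $d$ choices of $Z$. All further arguments are deterministic. We call the matrices $B=\Omega+J$ \textit{averaging matrices}.

Estimate (c) applies to the iterates, but controls the slices only in the mean. Estimate (b) controls every slice, but does not apply to the iterates. The next lemma allows us to combine them.

\begin{lemma}[From means to maxima]\label{lem:mix}
Let $\mathcal E$ be a finite family of nonnegative functions on $[n]$, and let $c\ge1$. Suppose that every $f\in\mathcal E$ satisfies $\E f\le c\varepsilon$ and $f\le c(\varepsilon+\tilde f)$, where $\tilde f$ is zero or a convex combination of functions $Bf'$ with $f'\in\mathcal E$ and $B$ an averaging matrix. Then $\|f\|_\infty\le(6c)^{\ell+1}\varepsilon$ for all $f\in\mathcal E$.
\end{lemma}
\begin{proof}
Let $p_s$ be the maximum of $\|B_1\cdots B_sf\|_\infty$ over $f\in\mathcal E$ and all averaging matrices. These matrices are nonnegative with row and column sums at most $3$. Hence $p_s\le c(3^s\varepsilon+p_{s+1})$.
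Write $B_s=2J+D_s$. Then $|D_s|\le\varepsilon$, the absolute row sums of $D_s$ are at most $3$, and
\[ B_1\cdots B_\ell=D_1\cdots D_\ell+\sum_{s=1}^\ell D_1\cdots D_{s-1}\,(2J)\,B_{s+1}\cdots B_\ell . \]
The Euclidean norm of $f$ is at most $n\E f$, so $p_\ell\le(n\varepsilon^\ell+2\ell3^{\ell-1})c\varepsilon\le6^\ell c\varepsilon$. The recursion now gives the bound on $p_0$.
\end{proof}

\section{Pointwise Control of the Iterates}\label{sec:point}
\subsection{Clean Parts, Defects and Profiles}
A matrix valued function $X$ of $i_\nu$ is \textit{clean} if its entries lie in $\U_\nu$. The cores of $M$ are clean, and so are $N^*$ and $\bar N$. In general, let $X=X^\circ+X^\perp$ be the entrywise orthogonal decomposition with respect to $\U_\nu$. Incoherence implies
\begin{equation}\label{eq:clean}
 |X^\circ(j)|\le\beta\|X\|,\qquad|X^\circ(j)|\le\beta^2\,\E|X| .
\end{equation}
To avoid condition numbers, we express the residual through quantities of size $\omega$. Put $C^L_\nu:=\E[L_\nu^TMR_\nu^{*T}]$ and $C^R_\nu:=\E[L_\nu^{*T}MR_\nu^T]$, so that $\Pi^L_\nu M=L_\nu C^L_\nu R^*_\nu$ and $\Pi^R_\nu M=L^*_\nu C^R_\nu R_\nu$.

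\begin{definition}[Defects and profiles]
The defects of the cores $G_\nu$ and $H_\nu$ of a sweep are
\[ \Delta^L_\nu:=(C^L_{\nu-1}H^*_\nu-G_\nu C^L_\nu)/\omega,\qquad\Delta^R_\nu:=(G^*_\nu C^R_\nu-C^R_{\nu-1}H_\nu)/\omega . \]
Their profiles are the functions
\[ j\mapsto|G_\nu^\perp(j)|+|G_\nu^\perp(j)C^L_\nu|/\omega\qquad\text{and}\qquad j\mapsto|H_\nu^\perp(j)|+|C^R_{\nu-1}H_\nu^\perp(j)|/\omega . \]
\end{definition}

A profile bounds the part that is not clean, both of the core and of its defect. We have
\[ (\Pi^L_{\nu-1}-\Pi^L_\nu)M=\omega L_{\nu-1}\Delta^L_\nu R^*_\nu,\qquad(\Pi^R_\nu-\Pi^R_{\nu-1})M=\omega L^*_{\nu-1}\Delta^R_\nu R_\nu . \]
For accurate steps, Lemma \ref{lem:err} thus gives $\|\Delta^L_\nu\|\le\lambda$ and $\|\Delta^R_\nu\|\le2\Lambda$. Telescoping $M-\Pi^L_{\mu-1}M$ and $\Pi^L_{\mu-1}(M-\Pi^R_\mu M)$ yields, for any core $X$ in mode $\mu$,
\begin{equation}\label{eq:res}
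 \frac{M-LXR}\omega=\sum_{\nu<\mu}L_{\nu-1}\Delta^L_\nu R^*_\nu+\sum_{\nu>\mu}L\,T\,G^*_\mu\cdots G^*_{\nu-1}\Delta^R_\nu R_\nu+L\,\frac{N^*-X}\omega\,R,
\end{equation}
where $T:=\E[L^TL^*_{\mu-1}]$ satisfies $|T|\le1$.

\begin{definition}[Error functions and controlled runs]
The error functions of a microstep and of an enrichment are, respectively,
\[ \psi(j):=|N^+(j)-\bar N(j)|/\omega,\qquad\chi(j):=|((\widehat S-S)G'')(j)|/\omega^2 . \]
In mode $d$ we set $\chi=0$. The run is controlled up to some moment if all steps so far are accurate, and all functions $\psi$ and all profiles so far are at most $\delta$.
\end{definition}

\begin{lemma}[Profiles in terms of error functions]\label{lem:prof}
Assume that all steps so far are accurate. Let $\psi,\chi$ belong to mode $\mu$ of some sweep, and put $f:=\psi+\chi+\E(\psi+\chi)$. Then the profile of $G_\mu$ in this sweep and the profile of $H_\mu$ in the next sweep are $\lesssim f$.
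\end{lemma}
\begin{proof}
Since $\bar N$ is clean, \eqref{eq:clean} gives $|(N^+)^\perp|\lesssim\omega f$.

\textit{1. The block $G'$.} The truncated core is $N^+VV^T=G'\Sigma V^T$, where $V$ has orthonormal columns and $\Sigma\succ\omega I$. Hence $|G'^\perp\Sigma|\lesssim\omega f$ and $|G'^\perp|\lesssim f$. The block of $C^L_\mu$ that belongs to $G'$ differs from $\Sigma V^T\E[RR_\mu^{*T}]$ by at most $\|M-A\|\le2\Lambda\omega$. So $G'$ contributes $\lesssim f$ to the profile.

\textit{2. The block $G''$.} With the diagonal matrix $D\succ\omega^2I$ of eigenvalues,
\[ G''D=SG''+(\widehat S-S)G''-G'\,\E[G'^T\widehat SG''] . \]
Put $v:=\E[(M-A)LG''\mid w_\mu]$, so that $\|v\|\lesssim\omega$. Then
\[ (SG'')(j)=\E_j[L^TMv]-N^+(j)VV^T\,\E[Rv], \]
and the first term on the right is clean. Since $|\widehat S|\lesssim\omega^2$, we obtain $|G''^\perp|\lesssim f$. The block of $C^L_\mu$ that belongs to $G''$ has norm at most $\|M-A\|\lesssim\omega$, because $LG''$ is orthogonal to the columns of the unfolding of $A$. This proves the claim for $G_\mu$.

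\textit{3. Rounding.} The core $H_\mu$ is computed from an intermediate tensor $\tilde A=L_{\mu-1}XR_\mu$, with the left interfaces of the completed sweep and the new $R_\mu$. If $\mu=d$, then $X=N^+$. Otherwise $X=G_\mu\,\E[L_\mu^T\tilde AR_\mu^T]$, and the second factor differs from $C^L_\mu\E[R^*_\mu R_\mu^T]$ by at most $2\Lambda\omega$. Consecutive thresholds differ by a factor of at most $3/2$, so $|X^\perp|\lesssim\omega f$ in both cases.

The SVD gives $H_\mu=\tilde\Sigma^{-1}U^TX$, where $U$ has orthonormal columns and $\tilde\Sigma\succ\omega I$. Thus $|\tilde\Sigma H_\mu^\perp|\lesssim\omega f$ and $|H_\mu^\perp|\lesssim f$. Finally, $|C^R_{\mu-1}y|\le|\tilde\Sigma y|+\|M-\tilde A\|\,|y|$ for every vector $y$.
\end{proof}

\subsection{Products of Cores}
Call a sequence of cores $K$-bounded if every product of consecutive cores has spectral norm at most $K$ at every index. Let $X_\nu$ be $K$-bounded with $K\ge1$. Suppose that at some index $|X_\nu'-X_\nu|\le\eta_\nu$ with $K\sum_\nu\eta_\nu\le1$. Expanding the product gives
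\begin{equation}\label{eq:prod}
 |X'_s\cdots X'_{s'}-X_s\cdots X_{s'}|\le K\Big(\prod_\nu(1+K\eta_\nu)-1\Big)\le2K^2\sum_\nu\eta_\nu .
\end{equation}

\begin{lemma}[Bounded products]\label{lem:K}
While the run is controlled, the sequences $(G^*_\nu)$, $(H^*_\nu)$ and the sequences $(G_\nu)$, $(H_\nu)$ built in the current sweep are $K$-bounded.
\end{lemma}
\begin{proof}
\textit{Regime (A).} For a vector $y$, orthonormality and \eqref{eq:clean} give $|G_\nu^\circ(j)y|\le\beta|y|$. Hence $|G_\nu(j)|\le\beta+\delta\le2\beta$. The other three sequences are treated in the same way.

\textit{Regime (B).} The matrices $C^*_\nu:=\E[L_\nu^{*T}MR_\nu^{*T}]$ have inverses of norm at most $1/\sigma_*$, and
\[ C^*_{s-1}H^*_s\cdots H^*_{s'}=G^*_s\cdots G^*_{s'}C^*_{s'}=\E[L_{s-1}^{*T}MR_{s'}^{*T}\mid i_s,\dots,i_{s'}] . \]
The right-hand side has norm at most $\|M\|_\infty$. So both sequences of cores of $M$ are $\kappa$-bounded.

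By induction on $t$, Lemma \ref{lem:rank} applies to every sweep with $\lambda'=\lambda$. In the first sweep the $H_\nu$ are empty. Apart from that, all interfaces at bond $\nu$ have $r_\nu$ entries. For $R_\nu$, this holds because rounding does not increase ranks and $\|M-\Pi^R_\nu M\|\le8\lambda\omega<\sigma_*$. Thus $C^L_\nu$ and $C^R_\nu$ are square, with singular values in $[\sigma_*/2,\|M\|]$. All defects have norm at most $8\lambda$, and are therefore pointwise at most $9\beta\lambda$. Now
\begin{align*}
 (C^L_{\nu-1})^{-1}G_\nu C^L_\nu&=H^*_\nu-\omega(C^L_{\nu-1})^{-1}\Delta^L_\nu,\\
 C^R_{\nu-1}H_\nu(C^R_\nu)^{-1}&=G^*_\nu-\omega\Delta^R_\nu(C^R_\nu)^{-1}.
\end{align*}
The perturbations are at most $18\beta\lambda\omega/\sigma_*\le1/(2d\kappa)$. By \eqref{eq:prod}, the sequences on the left are $2\kappa$-bounded. In a product the inner changes of basis cancel, and the two outer ones cost a factor of at most $2\|M\|/\sigma_*\le2\kappa$.
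\end{proof}

\begin{lemma}[Comparison with clean tensors]\label{lem:tame}
Let the run be controlled up to the microstep in mode $\mu$. Let $\varphi_\nu$ be the profile of $G_\nu$ for $\nu<\mu$ and of $H_\nu$ for $\nu>\mu$, and put $\Phi(i):=\sum_{\nu\ne\mu}\varphi_\nu(i_\nu)$. Let $X$ be a clean core with $\|N^*-X\|\lesssim\omega$. Let $g$ be an entry of $L$, an entry of $R$, or $(M-LXR)/\omega$. Then there is a tensor $g^\circ$ of TT-rank at most $3r$, with clean or constant cores, such that
\[ |g|\lesssim1,\qquad|g^\circ|\lesssim1,\qquad|g-g^\circ|\lesssim\Phi\qquad\text{pointwise.} \]
\end{lemma}
\begin{proof}
Define $g^\circ$ by replacing all cores of $L$ and $R$ by their clean parts. For $L$ and $R$, the claim follows from Lemma \ref{lem:K} and \eqref{eq:prod}, since $Kd\delta\le1$.

For the residual, $g^\circ$ is the orthogonal projection of $g$ onto $\U_1\otimes\dots\otimes\U_d$. Each summand in \eqref{eq:res} has one factor per mode, so this projection replaces each factor by its clean part. Products of cores of $M$ and the factor $(N^*-X)/\omega$ are unchanged and $\lesssim1$. The interfaces and the defects are $\lesssim1$ and change by $\lesssim\Phi$. There are $d$ summands, each with a bounded number of such blocks.
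\end{proof}

\subsection{Recursion for the Sampling Errors}
\begin{lemma}[Errors propagate through averages]\label{lem:rec}
Let the run be controlled so far, and let $\xi\le\varepsilon\omega$. Then the error function $f$ of the next microstep or enrichment satisfies
\begin{equation}\label{eq:rec}
 \E f\lesssim\varepsilon,\qquad f\lesssim\varepsilon+\sum Bf' .
\end{equation}
The sum has $O(d)$ terms. In each of them, $B$ is an averaging matrix, and $f'$ is an earlier error function or $f$ itself. If the step is an enrichment, it is accurate.
\end{lemma}
\begin{proof}
Every averaging matrix satisfies $B(\E f')\le3\E f'\le3Bf'$ for $f'\ge0$. By Lemma \ref{lem:prof}, terms $B\varphi$ with a profile $\varphi$ are therefore admissible in \eqref{eq:rec}.

\textit{1. Microstep.} Let $g$ be a product of at most four of the functions in Lemma \ref{lem:tame}, with $X=\bar N$. Let $g^\circ\in\mathcal G^\circ$ be the product of their clean counterparts. Then $|g-g^\circ|\lesssim\Phi$, and Lemma \ref{lem:samp}(b) gives
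\begin{equation}\label{eq:dev}
 |\av g_j-\E_jg|\lesssim\varepsilon+\av\Phi_j+\E\Phi=\varepsilon+\sum_{\nu\ne\mu}(B_\nu\varphi_\nu)(j),
\end{equation}
with averaging matrices $B_\nu$. By Lemma \ref{lem:samp}(c) with $v=1$, the mean over $j$ of the left-hand side is $\lesssim\varepsilon$.

Equation \eqref{eq:micro} is equivalent to
\[ \big\langle(L^TL+a)(N^+(j)-\bar N(j))(RR^T+b)\big\rangle_j=\av\Xi_j+\av{(Y-M)L^TR^T}_j, \]
where
\[ \Xi:=L^T(M-L\bar NR)R^T-a\bar NRR^T-L^TL\bar Nb-a\bar Nb,\qquad\E_j\Xi=0 . \]
By \eqref{eq:dev}, the operator on the left differs by $\lesssim\delta$ from $\mathcal F^{-1}\succeq I$. For large $C_1$ it has an inverse of norm at most $2$.

The cores $a\bar N$ and $\bar Nb$ are clean. Their norms are $\lesssim\omega$ by \eqref{eq:bias} and $\|\bar N-N\|\le4\Lambda\omega$, so they are $\lesssim\omega$ pointwise. Each entry of $\av\Xi_j/\omega$ is thus a combination of $\lesssim1$ deviations of the type \eqref{eq:dev}, with coefficients $\lesssim1$. The term with $Y-M$ is at most $2K^2\xi\lesssim\varepsilon\omega$. This proves \eqref{eq:rec} for $\psi$.

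\textit{2. Enrichment.} Suppose first that $Y=M$. The blocks of $(\widehat S-S)/\omega^2$ are symmetrizations of the bilinear forms in Lemma \ref{lem:samp}(c), taken for $Z=P_\mu$, the coordinates $i_\mu,i'_\mu$, and
\[ g(i,i')=\frac{(M-A)(i)}\omega\,L(i)_s\;\frac{(M-A)(i')}\omega\,L(i')_{s'} . \]
The core $N^+VV^T$ of $A$ differs from the clean core $X=\bar NVV^T$ by at most $\omega\psi\le\omega\delta$. By Lemma \ref{lem:tame}, $|g|\lesssim1$, and $g$ has a clean counterpart $g^\circ$ with
\[ |g-g^\circ|\lesssim\Phi(i)+\Phi(i')+\psi(i_\mu)+\psi(i'_\mu). \]
Hence $|\widehat S-S|\lesssim\varepsilon\omega^2$. So the step is accurate, $G''$ has at most $r$ columns, and $\E\chi\lesssim\varepsilon$.

For the pointwise bound, split a column of $G''$ as $x=x^\circ+x^\perp$. Since $g^\circ x^\circ_{s'}(i'_\mu)\in\mathcal G^\circ$ and $|x^\circ|\le\beta$, the argument for \eqref{eq:dev} gives
\[ |(\widehat S-S)x^\circ|/\omega^2\lesssim\varepsilon+\psi+\sum B\psi+\sum B\varphi_\nu , \]
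with $O(d)$ averaging matrices of $P_\mu$. For the other part, $|g|\lesssim1$ gives $|(\widehat S-S)x^\perp|/\omega^2\lesssim\sum B|x^\perp|$, with two terms. This requires no pointwise bound on $x$. Lemma \ref{lem:prof} applies to $|x^\perp|$, because the step is accurate. The only function that appears without averaging is $\psi$, and we replace it by its bound from part 1.

Finally, errors of size $\xi\le\varepsilon\omega$ change $g$ by $\lesssim\varepsilon$ on each pair. By Lemma \ref{lem:samp}(a), all the estimates remain valid.
\end{proof}

\section{Global Convergence and Rank Identification}\label{sec:main}
\begin{theorem}[Global convergence from a single sample]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $M\ne0$ have TT-ranks $r_\mu\le r$, and let it be $\beta$-incoherent and $(k,\alpha)$-visible. Fix $\omega_1$ and $q$ as in regime (A) or (B) of Definition \ref{def:reg}. Assume that the expected sample size satisfies
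\[ m\ge F^C\,n^{(k+1)/2},\qquad F:=q\,\exp\big(\sqrt{\log n\,\log q}\,\big). \]
Then with probability at least $1-n^{-10}$, Algorithm \ref{alg} has the following properties in every sweep $t$ with $\omega_t\ge F^C\xi$.
\begin{itemize}
\item[(i)] The interfaces at bond $\mu$ have at most $2r_\mu$ entries.
\item[(ii)] $\|M-A_t\|\le\Lambda\omega_t$ with $\Lambda=\max(16d\sqrt{2r}/\alpha,\ \|M\|/\omega_1)$, and $\|M-A_t\|_\infty\le q^C\omega_t$.
\item[(iii)] In regime (A), let $\omega_t\le\sigma_*/(1000\Lambda)$. In regime (B), let $t\ge2$. Then $A_t$ has TT-ranks exactly $(r_1,\dots,r_{d-1})$, and the enrichment adds no vector.
\end{itemize}
In particular, for exact data and $\omega_{t+1}=\frac23\omega_t$, the iterates converge to $M$ at the linear rate $2/3$.
\end{theorem}
\begin{proof}
We have $Q^\ell\le F^4$ and $\log n\le Q^{2\ell}$. For large $C$, the assumptions and \eqref{eq:pairs} give $\xi\le\varepsilon\omega_t$ and the hypothesis of Lemma \ref{lem:samp} for $P$ and every $P_\mu$. Its conclusions hold simultaneously with probability at least $1-n^{-10}$.

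On this event, we show by induction over the operations that the run remains controlled. This is true after the first rounding, since all cores are then empty. Suppose that it is true up to some microstep or enrichment. By Lemma \ref{lem:rec}, all error functions up to and including that of this step satisfy \eqref{eq:rec}, with constants that do not depend on the step. Lemma \ref{lem:mix} thus applies with $c=Q^{O(1)}$, and bounds all of them by
\[ Q^{c_1\ell}\varepsilon=Q^{(c_1-C_2)\ell}, \]
where $c_1$ is independent of $C_2$. For large $C_2$, a microstep therefore has $\psi\le\delta$, and it is accurate since $\|N^+-\bar N\|\le\rho\delta\omega$. An enrichment is accurate by Lemma \ref{lem:rec}. By Lemma \ref{lem:prof}, the profiles of all new cores, including those of the next rounding, are $\lesssim Q^{(c_1-C_2)\ell}$. For large $C_2$ they are at most $\delta$, which closes the induction.

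Lemma \ref{lem:err} now gives (i) and the first bound in (ii). The second follows from Lemma \ref{lem:tame} with $\mu=d$ and $X=\bar N$, together with $\psi\le\delta$. For (iii), apply the second case of Lemma \ref{lem:rank}, with $\lambda'=\Lambda$ in regime (A) and, inductively, with $\lambda'=\lambda$ in regime (B). It shows that $A_t$ has ranks at most $r_\mu$ and that $\|M-A_t\|<\sigma_*$, so the ranks are equal.
\end{proof}

Since $C\sqrt{\log n\log q}\le\eta\log n+C^2(4\eta)^{-1}\log q$, the sample size \eqref{eq:size} is sufficient. By (i), the eigenvalue problems have size at most $2rn$, so the cost of a sweep is polynomial in $|P|,n,d,r$. The theorem also covers data that are only within $\xi$, entrywise, of a tensor $M$ as above. If $\omega_1\ge F^C\xi$ and $\omega_t\to0$, the error then falls to $O(\Lambda F^C\xi)$.

\begin{corollary}[Three classes of tensors]\label{cor}
For exact data and $\omega_{t+1}=\frac23\omega_t$, Algorithm \ref{alg} converges to $M$ and finds its ranks in the following cases, with probability tending to one as $n\to\infty$.
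\begin{itemize}
\item[(a)] Let $d,r,\beta$ be fixed, and let $M$ be any $\beta$-incoherent tensor of TT-rank at most $r$. With $k=d-1$ and $\omega_1\ge\|M\|$, a sample of size $n^{d/2+o(1)}$ suffices, uniformly in the singular values of $M$.
\item[(b)] Let $d$ and the core sizes be fixed. Let the entries of all cores of $M$ be independent, with a fixed bounded distribution of nonzero mean and positive variance. With $k=1$ and $\omega_1\ge\|M\|$, a sample of size $n^{1+o(1)}$ suffices.
\item[(c)] Let $M$ be the staircase of Example \ref{ex:stair}, of any order, and let $\eta\in(0,1]$. With $k=1$ and $\omega_1=10^{-4}d^{-4}$, a sample of size $d^{O(1/\eta)}n^{1+\eta}$ suffices.
\end{itemize}
\end{corollary}
\begin{proof}
(a) is regime (A) with $\alpha=1$.

(b) Let $X_\mu$ be the random cores. By the law of large numbers, the Gram matrix of the entries of $X_\mu$, as functions of $i_\mu$, converges in probability to a positive definite matrix. These entries are bounded and their span contains $\U_\mu$, so $\beta=O(1)$.
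Every $g$ in the row space at bond $\mu$ has the form $y^TX_{\mu+1}\cdots X_d$, and $\|g\|=O(|y|)$. Moreover, $\E[g\mid i_{\mu+1}]=y^TX_{\mu+1}z$ with $z=(\E X_{\mu+2})\cdots(\E X_d)$, which converges to a nonzero vector. By the bound on the Gram matrix, $\|y^TX_{\mu+1}z\|$ is at least a constant multiple of $|y||z|$. Hence $1/\alpha=O(1)$, and regime (A) applies.

(c) The first unfolding has rank one. For $2\le\mu<d$, in suitable orthonormal bases, the $\mu$-th unfolding is
\[ \begin{pmatrix}\sqrt{\mu-1}&0\\1&\sqrt{d-\mu}\end{pmatrix}. \]
Its determinant is at least $\sqrt{d-2}$ and its norm at most $\sqrt d$, so $\sigma_*\ge1/2$. With $\|M\|_\infty=d$, $\beta=\sqrt2$ and $\lambda=2d^{3/2}$, regime (B) applies with $q=10^4d^5$.
\end{proof}

Part (b) includes cores with uniform entries on $[0,1]$. It confirms the observation in \cite[Sect.~9.7]{GK} that such tensors are easy to complete.

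\begin{remark}[Scope of the result]
The microstep is that of \cite{GK}, solved exactly. The start and the rank adaption differ: we begin at zero, tie the lower limit to $\omega$, and replace minor singular vectors by eigenvectors of $\widehat S$. The proof relies on this enrichment and does not cover randomly chosen minor vectors. It uses the decreasing threshold throughout, but it would also allow $a=b=0$. It therefore shows no advantage of the regularized microstep over the plain one once this rank adaption is in place. We prove no lower bound on the sample size.
\end{remark}

\section{Conclusions}
Stable ALS with residual enrichment completes incoherent, visible tensor trains of unknown ranks from one fixed sample. At fixed order, rank, incoherence and visibility constant, the exponent $(k+1)/2$ in our bound is set by the look-ahead. It ranges from $1$, for random cores of nonzero mean, to $d/2$ in the worst case. A large initial threshold removes the dependence on the condition number, and a small one removes the exponential dependence on the order. It remains open whether both can be removed at once, whether the factor $n^{o(1)}$ can be made polylogarithmic, and whether random minor singular vectors suffice for $k=1$.

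\end{document}
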